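# Critical Step-Sizes in Proximal Variance-Reduced Methods: Uniform SAGA and L-SVRG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent converges on every $L$-smooth, strongly convex problem exactly when its step-size is below $2/L$. We study the corresponding limits for mean-square convergence of SAGA and L-SVRG on strongly convex sums of $n$ smooth convex functions with a convex proximal term. For SAGA with uniform sampling, we determine the limit exactly for every $n$. It decreases from $2/L$ to $1/(\varphi L)$, where $\varphi$ is the golden ratio and $L$ is the largest smoothness constant. For L-SVRG with arbitrary sampling, one equation in the sampling probabilities and the update frequency gives the limit within an absolute factor. The factor tends to one when these probabilities and the frequency are small. We also find the leading term of the best worst-case complexity. For equal smoothness constants and a condition number $\kappa$ with $1\ll n\ll\kappa$, the coefficient of $\log(1/\epsilon)$ in the number of gradient evaluations is $(\varphi/2+o(1))\kappa$ for SAGA and $(1/2+o(1))\kappa$ for L-SVRG with stored gradients. This reverses the ranking suggested by earlier upper bounds.

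## 1 Introduction

Variance-reduced stochastic gradient methods minimize finite sums at a linear rate with a constant step-size. Two standard examples are SAGA [1] and L-SVRG [3, 4], the loopless form of SVRG [2]. On ill-conditioned problems their speed is governed by how large the step-size can be.

The original analyses use the step-sizes $1/(3L)$ for SAGA and $1/(6L)$ for L-SVRG, and non-uniform sampling is treated in [5, 6]. Morin and Giselsson [7] analyze both methods in one framework, parametrized by the sampling probabilities and by the frequencies at which stored gradients are updated. As the strong convexity constant tends to zero, their step-size bound for uniform sampling tends to $1/(2L)$ for both methods; see also [8]. This is the largest range we know of that holds for all problem sizes and condition numbers. Their complexity bounds have leading term $4\kappa$ and slightly favor SAGA.

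These conditions are sufficient but not necessary, as are the computer-assisted ones in [9, 10]. They therefore do not tell which method is faster, which sampling is best, or whether the update frequency affects the admissible step-size. Exact worst-case results have recently been obtained for stochastic gradient methods without a gradient memory [11, 12]. This paper answers such questions for two methods with memory. All results concern constant step-sizes, strongly convex problems and convergence in mean square.

For uniformly sampled SAGA, we show that a step-size $\lambda$ works on all problems with $n$ components if and only if $a=\lambda L$ satisfies
$$\Big(1-\frac1n\Big)a^2+a<\frac{2n}{2n-1}.$$
For L-SVRG with update frequency $\eta$, sampling probabilities $p_i$ and smoothness constants $L_i$, the limit is described by
$$\sum_{i=1}^n p_i\,a_i\,(a_i-1)_+=\eta,\qquad a_i=\frac{\lambda L_i}{np_i}.$$
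The description is correct within an absolute factor, and its relative error is $\mathcal O(\sqrt\eta+\max_ip_i)$. Frequent updates can thus compensate for poor sampling, and the step-size bounds in [7] can be too small by an unbounded factor. We also determine the worst-case rates to leading order in $\kappa$. On large, ill-conditioned problems, L-SVRG with stored gradients turns out to be faster than SAGA by the factor $\varphi$.

Step-sizes that scale with $\sqrt\eta$ are known from analyses that do not use convexity of the components [15, 16]. The equation above shows how that regime joins the classical one. In the opposite regime $n\gg\kappa$, SVRG was shown to outperform SAGA in [13]. Momentum methods such as [14] have a better dependence on $\kappa$ and are not considered here.

The usual analysis compares both the current and the stored gradient with the gradient at the solution. We instead compare them with moving averages of the trajectory. The resulting convexity inequalities are stochastic versions of Zames–Falb inequalities [17, 18], and our continuation argument follows the homotopy idea of [19]. The change of variables used for SAGA extends one in [1] to the proximal case. Bounding the variance by a Bregman distance between iterate and snapshot is an idea from [14].

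## 2 Preliminaries

All functions are defined on a Euclidean space of arbitrary finite dimension. We write $t_+=\max\{t,0\}$ and $\varphi=(1+\sqrt5)/2$. The letter $C$ denotes absolute constants, which may differ between occurrences. The following facts are standard; see [20].

A convex function $f$ is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz. In that case $f^*-\frac1{2L}\|\cdot\|^2$ is convex, where $f^*$ is the conjugate, and
$$\langle\nabla f(x),x-w\rangle\ge f(x)-f(w)+\tfrac1{2L}\|\nabla f(x)-\nabla f(w)\|^2. \tag{1}$$
Adding (1) to its copy with $x$ and $w$ exchanged shows that $\nabla f$ is $\frac1L$-cocoercive.

Let $g$ be closed, convex and proper. Its *Moreau envelope* is $g_\lambda(z)=\min_x\{g(x)+\frac1{2\lambda}\|x-z\|^2\}$, and the minimizer is $\operatorname{prox}_{\lambda g}(z)$. The envelope is convex, and $s\in\partial g(x)$ implies $\nabla g_\lambda(x+\lambda s)=s$. Both $\operatorname{prox}_{\lambda g}$ and $\mathrm{Id}-\operatorname{prox}_{\lambda g}$ are non-expansive. If $0$ minimizes $g$, the resolvent identity gives
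$$\|\operatorname{prox}_{\lambda g}(z)-\operatorname{prox}_{\lambda' g}(z)\|\le|1-\lambda'/\lambda|\,\|z\|. \tag{2}$$

## 3 Problem and Algorithm

The problem is to minimize $g+F$, where $F=\frac1n\sum_{i=1}^nf_i$.

**Assumption 3.1 (Problem Class).** Each $f_i$ is convex and $L_i$-smooth with $L_i>0$, $F$ is $\mu$-strongly convex with $\mu>0$, and $g$ is closed, convex and proper.

We denote the solution by $x^\star$. Both methods are instances of the following scheme from [7].

**Algorithm 1.** Fix $\lambda>0$ and initial points $x^0,y_1^0,\dots,y_n^0$. In iteration $k$, draw an index $I$ with $P(I=i)=p_i>0$ and bits $U_1,\dots,U_n$, independently of earlier iterations. Set
$$\begin{aligned}
v^k&=\tfrac1{np_I}\big(\nabla f_I(x^k)-y_I^k\big)+\tfrac1n\textstyle\sum_iy_i^k,\\
x^{k+1}&=\operatorname{prox}_{\lambda g}(x^k-\lambda v^k),\\
y_i^{k+1}&=y_i^k+U_i\big(\nabla f_i(x^k)-y_i^k\big).
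\end{aligned}$$

**SAGA:** $U_i=1$ exactly when $I=i$. *Uniform SAGA* has $p_i=1/n$, so every stored gradient has update frequency $\eta=1/n$.

**L-SVRG:** All $U_i$ equal one bit $U$, which is independent of $I$ and has $P(U=1)=\eta\in(0,1]$. The memory starts at $y_i^0=\nabla f_i(w^0)$. Hence $y_i^k=\nabla f_i(w^k)$, where $w^{k+1}=w^k+U(x^k-w^k)$.

We use the abbreviations
$$\bar L=\frac1n\sum_iL_i,\qquad \mathcal L=\max_i\frac{L_i}{np_i},\qquad a_i=\frac{\lambda L_i}{np_i},\qquad \varepsilon=\frac{L_{\max}}{n\bar L}.$$
The number $\varepsilon$ is the largest share of the total smoothness held by one component. It equals $1/n$ when all $L_i$ agree.

**Definition 3.1 (Critical Step-Size and Time Constant).** Fix a method and $L_1,\dots,L_n$.

- A step-size is *safe* if $\mathbb E\|x^k-x^\star\|^2\to0$ for every $\mu>0$, every problem satisfying Assumption 3.1 and every initialization.
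- The *critical step-size* $\lambda_c$ is the infimum of the unsafe step-sizes.
- For given $\lambda$ and $\mu\le\bar L$, consider the $\rho\in(0,1)$ such that $\mathbb E\|x^k-x^\star\|^2\in\mathcal O((1-\rho)^k)$ for all problems and initializations. The *time constant* $T$ is the infimum of $1/\rho$ over these, with $T=\infty$ if there are none.

As in [7], the constant in $\mathcal O((1-\rho)^k)$ may depend on the problem and the initialization.

## 4 Convergence Analysis

The convergence results in this section concern uniform SAGA and L-SVRG. Translate $x^\star$ to the origin, and move the affine part of each $f_i$ at $x^\star$ into $g$. This only translates the iterates, so we may assume
$$x^\star=0,\qquad f_i\ge f_i(0)=0,\qquad g\ge g(0)=0.$$
We omit the iteration index and mark the next iterate by $+$. Put $u_i=\nabla f_i(x)$ and $d_i=u_i-y_i$, and let a bar denote the average over $i$. The primal update becomes
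$$x^++\lambda s^+=x-\lambda v,\qquad s^+\in\partial g(x^+), \tag{3}$$
and $v$ has conditional mean $\bar u=\nabla F(x)$. The *state* is $\zeta=(x,y)$ for SAGA and $\zeta=(x,w)$ for L-SVRG.

**Definition 4.1.** For $\rho\in[0,\frac12]$ and a random scalar sequence $\psi$, let
$$[\psi]=\sum_{k\ge1}(1-\rho)^{-k}\,\mathbb E\psi^k,\qquad Z^2=\|\zeta^0\|^2+[\|\zeta\|^2].$$
The pair $(\lambda,\rho)$ is *summable* if $\mathcal J(\lambda,\rho)=\sup_{\zeta^0\ne0}Z^2/\|\zeta^0\|^2$ is finite. For such a pair, the *dissipation* and the *noise* are
$$\mathcal E=[\langle\bar u+s,x\rangle],\qquad \mathcal N=\lambda[\|v\|^2-\|s^+\|^2].$$

The letter $K$ denotes constants that do not depend on $\rho$ or $\zeta^0$ and are bounded for $\lambda$ in compact subsets of $(0,\infty)$. They may depend on the problem, the method and fixed auxiliary parameters. The symbol $\mathcal B$ denotes any *boundary term*, meaning a quantity with $|\mathcal B|\le K\|\zeta^0\|Z$.

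The first result reduces convergence to a bound on the noise. That bound only has to be proved for pairs already known to be summable.

**Proposition 4.1.** *Fix a problem satisfying Assumption 3.1, a step-size $\lambda_1$ and $M\ge2/\eta$. Suppose that*
$$\mathcal N\le M\rho\,\mathcal E+\mathcal B \tag{4}$$
*for all summable pairs with $\lambda\le\lambda_1$ and $\rho\le\min\{2\lambda\mu,1/M\}$. Then the step-size $\lambda_1$ gives $\mathbb E\|x^k-x^\star\|^2\in\mathcal O((1-\rho_1)^k)$, where $1/\rho_1=\frac1{2\lambda_1\mu}+2M$.*

*Proof.* See Appendix A.

By a *process* we mean a random vector sequence $\omega$ with $\|\omega^1\|\le K\|\zeta^0\|$ and $[\|\omega\|^2]\le KZ^2$. For a summable pair, all the vector sequences above are processes. A *filter* of $\omega$ with frequency $\gamma\in(0,1]$ is a sequence with $\|\hat\omega^1\|\le K\|\zeta^0\|$ and
$$\hat\omega^+=\hat\omega+\theta(\omega-\hat\omega).$$
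We use two kinds. An *average* has $\theta=\gamma$. A *hold* has $\theta=U_i$ and $\gamma=\eta$, and requires $\omega^k$ and $\hat\omega^k$ to be known before the draw in iteration $k$. For example, $y_i$ is a hold of $u_i$.

**Lemma 4.1 (Filters).** *Let $(\lambda,\rho)$ be summable and let $\hat\omega$ be a filter of a process $\omega$ with frequency $\gamma\ge2\rho$. Then $[\|\hat\omega\|^2]\le2[\|\omega\|^2]+\mathcal B$. If $h$ is convex with $h\ge h(0)=0$, and $\omega',\sigma$ are processes with $\sigma\in\partial h(\omega')$, then*
$$[\langle\sigma,\omega'-\hat\omega\rangle]\ge[h(\omega')]-\big(1+\tfrac{2\rho}\gamma\big)[h(\omega)]+\mathcal B. \tag{5}$$
*In particular, if $\sigma\in\partial h(\omega)$, then*
$$[\langle\sigma,\omega-\hat\omega\rangle]\ge-\tfrac{2\rho}\gamma[\langle\sigma,\omega\rangle]+\mathcal B. \tag{6}$$

*Proof.* See Appendix A.

We now define the step-size limits. For $p\in[0,1]$, let $c_S(p)$ be the positive solution of
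$$(1-p)a^2+a=\frac2{2-p}.$$
It increases strictly from $c_S(0)=1/\varphi$ to $c_S(1)=2$. For L-SVRG, let
$$c_L(\eta)=1-\tfrac32\eta+\sqrt{2\eta(1+\eta)}\in\big(1,\tfrac32\big].$$
Let $\lambda_0$ be the unique step-size for which
$$\sum_ip_ia_i(a_i-1)_+=\eta, \tag{7}$$
and put $\bar\lambda=\max\{c_L(\eta)/\mathcal L,\ (1-\frac\eta2)\lambda_0\}$.

**Lemma 4.2 (Noise Bound – SAGA).** *Let $\delta\in(0,1)$ and $\lambda_1\le(1-\delta)c_S(1/n)/L_{\max}$. Uniform SAGA satisfies the hypothesis of Proposition 4.1 with $M=Cn/\delta^2$.*

*Proof.* See Appendix A.

**Lemma 4.3 (Noise Bound – L-SVRG).** *Let $\delta\in(0,1)$ and $\lambda_1\le(1-\delta)\bar\lambda$. L-SVRG satisfies the hypothesis of Proposition 4.1 with $M=C/(\delta\eta)$.*

*Proof.* See Appendix A.

The matching counterexamples are one-dimensional.

**Lemma 4.4 (Scalar Problems).** *Let the sampling be arbitrary and let $J$ be a non-empty index set, with $J=\{j\}$ and $\eta=p_j$ in the case of SAGA. On $\mathbb R$, take $g=0$, $f_i(x)=\frac{L_i}2x^2$ for $i\in J$, and $f_i=0$ otherwise. Start from $x^0=1$ and $y_i^0=\nabla f_i(1)$, and put*
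$$t=\sum_{i\in J}p_ia_i,\qquad \varsigma=\sum_{i\in J}p_ia_i^2-t^2.$$
*If $\mathbb E|x^k|^2\to0$, then $t<2$ and*
$$\varsigma<\big(\eta\pm(1-\eta)t\big)\big(1-\tfrac t2\big), \tag{8}$$
*with the plus sign for L-SVRG and the minus sign for SAGA.*

*Proof.* See Appendix A.

These results combine into the two main theorems.

**Theorem 4.1 (Critical Step-Size – SAGA).** *For uniform SAGA, $\lambda$ is safe if and only if*
$$\lambda<\lambda_c=\frac{c_S(1/n)}{L_{\max}}.$$
*If $\lambda\le(1-\delta)\lambda_c$ with $\delta\in(0,1)$, then*
$$\frac1{2\lambda\mu}\le T\le\frac1{2\lambda\mu}+\frac{Cn}{\delta^2}.$$
*For SAGA with arbitrary sampling, a safe step-size must satisfy $a_i<c_S(p_i)$ for all $i$.*

*Proof.* See Appendix B.

**Theorem 4.2 (Critical Step-Size – L-SVRG).** *For L-SVRG with arbitrary sampling and update frequency, the following hold.*

1. *Every $\lambda<\bar\lambda$ is safe. If $\lambda\le(1-\delta)\bar\lambda$ with $\delta\in(0,1)$, then*
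$$\frac1{2\lambda\mu}\le T\le\frac1{2\lambda\mu}+\frac C{\delta\eta}.$$
2. *No $\lambda\ge(1+2\sqrt\eta+2p_{\max})\lambda_0$ is safe. Hence*
$$1-\frac\eta2\le\frac{\lambda_c}{\lambda_0}\le1+2\sqrt\eta+2p_{\max}.$$
3. *No $\lambda$ with $(1-\varepsilon)\lambda\bar L\ge c_L(\eta)$ is safe.*

*Proof.* See Appendix B.

All counterexamples come from Lemma 4.4 and are $\frac{L_{\min}}n$-strongly convex. The step-sizes excluded by the theorems therefore have $T=\infty$ whenever $\mu\le L_{\min}/n$.

The sign in (8) explains why the two methods differ. Given that the memory is not updated, L-SVRG still moves along the current gradient on average. Under the same condition, SAGA has not sampled the relevant component, so it moves along the stale gradient.

## 5 Special Cases

The following table shows the two constants.

| $p$ or $\eta$ | $1$ | $1/2$ | $1/10$ | $1/100$ | $\to0$ |
|---|---|---|---|---|---|
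| $c_S(p)$ | $2$ | $0.915$ | $0.660$ | $0.622$ | $0.618$ |
| $c_L(\eta)$ | $1.5$ | $1.475$ | $1.319$ | $1.127$ | $1$ |

**Corollary 5.1 (Universal Step-Sizes).** *The step-size $1/(\varphi L_{\max})$ is safe for uniform SAGA for every $n$. The step-size $1/\mathcal L$ is safe for L-SVRG for every $n$, sampling and update frequency. Neither can be multiplied by a constant greater than one.*

*Proof.* See Appendix C.

Bounds that depend on the sampling only through $\mathcal L$ miss the following effect.

**Corollary 5.2 (L-SVRG – An Undersampled Component).** *Let $p_i=1/n$, and let $L_i\le L_1/(1+\sqrt{n\eta})$ for $i\ge2$. Then*
$$\lambda_0=\frac{1+\sqrt{1+4n\eta}}{2\mathcal L},\qquad \lambda_c=\Theta\Big(\frac{1+\sqrt{n\eta}}{\mathcal L}\Big).$$

*Proof.* See Appendix C.

## 6 Sampling Design

Lipschitz sampling, $p_i\propto L_i$, optimizes the upper bounds for L-SVRG in [7]. It also maximizes the critical step-size, up to the factor $1-\varepsilon$.

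**Corollary 6.1 (L-SVRG – Optimal Sampling).** *Lipschitz sampling has $\lambda_c\ge c_L(\eta)/\bar L$. Every sampling has $(1-\varepsilon)\lambda_c\le c_L(\eta)/\bar L$.*

*Proof.* See Appendix C.

To compare the methods we count gradient evaluations as in [7], with all $y_i$ stored. The *cost* is then $T$ for SAGA and $(1+n\eta)T$ for L-SVRG. Let $\mathcal C_S$ and $\mathcal C_L$ be the infima of these costs over step-sizes, samplings and, for L-SVRG, update frequencies. Put $\kappa=\bar L/\mu$.

**Corollary 6.2 (Optimal Complexity).** *Let $\mu\le L_{\min}/n$. Then*
$$(1-\varepsilon)^2\,\frac\kappa2\le\mathcal C_L\le\frac\kappa2+Cn^{1/3}\kappa^{2/3},\qquad \mathcal C_S\ge\frac\kappa{2c_S(\varepsilon)}.$$
*If all $L_i$ are equal, then also $\mathcal C_S\le\frac\kappa{2c_S(1/n)}+Cn^{1/3}\kappa^{2/3}$. In that case $\mathcal C_S/\mathcal C_L\to\varphi$ as $n\to\infty$ and $\kappa/n\to\infty$.*

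*Proof.* See Appendix C.

This comparison assumes equal memory. Without a stored table, L-SVRG evaluates two component gradients per iteration, which doubles its leading term.

For unequal $L_i$, SAGA approaches the leading term $\varphi\kappa/2$ if components with large $L_i$ receive several memory slots.

**Corollary 6.3 (SAGA – Importance Sampling by Splitting).** *Let $R\ge1$, $k_i=\lceil RL_i/\bar L\rceil$ and $n'=\sum_ik_i\le(R+1)n$. Replace $f_i$ by $k_i$ copies of $\frac{n'}{nk_i}f_i$. For $\delta\in(0,1)$, uniform SAGA on the new sum with $\lambda=\frac{1-\delta}{\varphi(1+1/R)\bar L}$ has*
$$T\le\frac{1+1/R}{1-\delta}\cdot\frac{\varphi\kappa}2+\frac{CRn}{\delta^2}.$$

*Proof.* See Appendix C.

## 7 Conclusion

We have determined the critical step-size of uniform proximal SAGA exactly. For proximal L-SVRG with any sampling, we have determined it within a factor that tends to one for small sampling probabilities and update frequencies. In both cases, scalar quadratics supply the matching counterexamples. The results also give the leading term of the optimal complexity on large, ill-conditioned problems.

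For non-uniform SAGA without splitting, [7] and Theorem 4.1 only give $\frac12\le\lambda_c\mathcal L\le c_S(p_{\max})$. We do not know whether the necessary condition in Theorem 4.1 is sufficient there. We also do not claim that the lower-order terms in the rates are sharp, and individual runs may converge at step-sizes where the mean square does not.

## Appendix A: Proofs of Proposition and Lemmas

The definition of $[\cdot]$ gives $[\psi^+]=(1-\rho)[\psi]-\mathbb E\psi^1$. Whenever $|\psi^1|\le K\|\zeta^0\|^2$, this becomes the *shift rule*
$$[\psi^+]=(1-\rho)[\psi]+\mathcal B. \tag{9}$$

For a summable pair, squaring (3) and using (9) yields
$$\mathcal N=2[\langle\bar u,x\rangle]+2(1-\rho)[\langle s,x\rangle]-\tfrac\rho\lambda[\|x\|^2]+\mathcal B.$$
We have $\langle\bar u,x\rangle\ge\mu\|x\|^2$ and $\langle s,x\rangle\ge0$. For $\rho\le2\lambda\mu$ it follows that
$$\mathcal N\ge\mathcal B\qquad\text{and}\qquad\mathcal N\ge\big(2-\tfrac\rho{\lambda\mu}-2\rho\big)\mathcal E+\mathcal B. \tag{10}$$

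### Proof of Proposition 4.1

*Small step-sizes are summable.* In this paragraph, read $w$ for $y$ in the case of L-SVRG. There is a constant $K_0$, independent of $\lambda$, such that
$$\begin{aligned}
\mathbb E(\|x^+\|^2\mid\zeta)&\le(1-2\lambda\mu)\|x\|^2+K_0\lambda^2(\|x\|^2+\|y\|^2),\\
\mathbb E(\|y^+\|^2\mid\zeta)&\le(1-\eta)\|y\|^2+K_0\|x\|^2.
\end{aligned}$$
For small $\lambda$, the function $\|x\|^2+\frac{2K_0\lambda^2}\eta\|y\|^2$ therefore contracts in expectation. So $(\lambda_2,0)$ is summable for some $\lambda_2\le\lambda_1$. Let $\Gamma$ consist of the segments from $(\lambda_2,0)$ to $(\lambda_1,0)$ and from there to $(\lambda_1,\rho_1)$.

*A uniform bound.* Consider a summable point of $\Gamma$. Since $M\ge2$,
$$2-\tfrac\rho{\lambda\mu}-2\rho-M\rho\ge2-2\rho_1\big(\tfrac1{2\lambda_1\mu}+M\big)=2M\rho_1>0.$$
Thus (4) and (10) give $\mathcal E\le\mathcal B$. The first claim of Lemma 4.1 gives $Z^2\le K[\|x\|^2]+\mathcal B\le K\mathcal E+\mathcal B$. Hence $Z\le K\|\zeta^0\|$. So there is a constant $K_1$ with $\mathcal J\le K_1$ at every summable point of $\Gamma$.

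*Continuation.* One iteration is Lipschitz in the state and fixes the origin. By (2) and induction, for each fixed $k$ and each sample path, changing $\lambda$ to a nearby $\lambda'$ changes $\zeta^k$ by at most a constant times $|\lambda-\lambda'|\,\|\zeta^0\|$. In particular, $\mathcal J$ is a supremum of continuous functions, so $\{\mathcal J\le K_1\}$ is closed.

The set of summable pairs is also open. At such a pair, put $\phi_k=(1-\rho)^{-k}\mathbb E\|\zeta^k\|^2$. The Markov property gives $\phi_k\le\mathcal J\phi_j$ for $j\le k$, and summing over $j$ gives $(k+1)\phi_k\le\mathcal J^2\|\zeta^0\|^2$. Choose $k$ with $\phi_k\le\frac14\|\zeta^0\|^2$ for all $\zeta^0$. At nearby pairs, $\phi_k\le\frac12\|\zeta^0\|^2$ for all $\zeta^0$. Iterating over blocks of $k$ steps shows that these pairs are summable.

The summable points thus form a non-empty, open and closed subset of the connected set $\Gamma$. Therefore $(\lambda_1,\rho_1)$ is summable. ∎

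### Proof of Lemma 4.1

For convex $h\ge0$ we have $\mathbb Eh(\hat\omega^+)\le(1-\gamma)\mathbb Eh(\hat\omega)+\gamma\mathbb Eh(\omega)$. Unrolling and summing gives
$$[h(\hat\omega)]\le\frac{\gamma[h(\omega)]+\mathbb Eh(\hat\omega^1)}{\gamma-\rho},\qquad \frac\gamma{\gamma-\rho}\le1+\frac{2\rho}\gamma\le2.$$
Taking $h=\|\cdot\|^2$ proves the first claim.

Next write $\hat\omega^k=\tilde\omega^k+\pi^k\hat\omega^1$, where $\tilde\omega$ is the same filter started at zero and $\pi^k=\prod_{j=1}^{k-1}(1-\theta^j)$. Since $\mathbb E(\pi^k)^2\le(1-\gamma)^{k-1}$, the Cauchy–Schwarz inequality shows that $[\langle\sigma,\pi\hat\omega^1\rangle]$ is a boundary term. Also $\langle\sigma,\omega'-\tilde\omega\rangle\ge h(\omega')-h(\tilde\omega)$. Applying the bound above to $\tilde\omega$ proves (5). Finally, (6) follows from $h(\omega)\le\langle\sigma,\omega\rangle$. ∎

### Proof of Lemma 4.2

By rescaling, assume $L_{\max}=1$. Put
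$$p=\tfrac1n,\qquad a=\lambda,\qquad \hat a=(1-\tfrac p2)a,\qquad \check a=1+(1-p)a.$$
The equation defining $c_S(p)$ is $\hat a\check a=1$. Hence $a\le2$ and $\hat a\check a\le1-\delta$.

Fix $\gamma\in(0,p/2]$, to be chosen at the end. Consider a summable pair with $\rho\le\min\{2\lambda\mu,\gamma/2\}$. In this proof,
$$X\lesssim Y\quad\text{means}\quad X\le Y+C\tfrac\rho\gamma\mathcal E+\mathcal B,$$
and $X\simeq Y$ means that this holds in both directions. For $n$-tuples we use $\langle u,u'\rangle=\frac1n\sum_i\langle u_i,u_i'\rangle$. Let $S=[\|d\|^2]$. The goal is to show $\delta S\lesssim0$.

Cocoercivity gives $[\|u\|^2]\le\mathcal E$. By Lemma 4.1, the bound $[\|\cdot\|^2]\le C\mathcal E+\mathcal B$ then holds for all filters of $u$ with frequency at least $\gamma$, and hence for $d$ and $v=d_I+\bar y$. By the first inequality in (10), it also holds for $s^+$. If $\psi$ is an inner product of two such processes, the shift rule gives
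$$\gamma^{-1}[\psi^+-\psi]\simeq0. \tag{11}$$

**Step 1: Correlations.** Applying (11) to $\|y\|^2$ gives $[\|y\|^2]\simeq[\|u\|^2]$. Applying it to $\|\bar y\|^2$, with $\bar y^+=\bar y+pd_I$, gives $2[\langle\bar y,\bar d\rangle]\simeq-pS$. Consequently,
$$[\langle u,d\rangle]\simeq\tfrac12S,\qquad[\langle d_I,v\rangle]\simeq(1-\tfrac p2)S. \tag{12}$$

Let $m$ and $m'$ be the averages of $u$ with frequencies $p$ and $\gamma$, started at zero. Define
$$b=u-m,\qquad b'=u-m',\qquad\beta=[\langle u,b\rangle],\qquad\beta'=[\langle u,b'\rangle].$$
Suppose $u-b_1$ and $u-b_2$ are filters of $u$ with frequencies $\gamma_1$ and $\gamma_2$, and at least one is an average. Their inner product has conditional expected increment
$$\gamma_1\langle u,b_1\rangle+\gamma_2\langle u,b_2\rangle-(\gamma_1+\gamma_2-\gamma_1\gamma_2)\langle b_1,b_2\rangle.$$
By (11) and (12), this gives
$$\begin{gathered}
{[\|b\|^2]}\simeq\frac{2\beta}{2-p},\qquad[\|b'\|^2]\simeq\frac{2\beta'}{2-\gamma},\qquad[\langle b,d\rangle]\simeq\frac{\beta+S/2}{2-p},\\
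{[\langle b,b'\rangle]}\simeq\frac{p\beta+\gamma\beta'}{p+\gamma-p\gamma},\qquad[\langle d,b'\rangle]\simeq\frac{pS/2+\gamma\beta'}{p+\gamma-p\gamma}.
\end{gathered} \tag{13}$$
In particular, $\beta\gtrsim0$ and $\beta'\gtrsim0$.

**Step 2: The time scale of the memory.** Let $z$ be the average of $s^+$ with frequency $p$, started at zero, and put $q=x+\frac ap(\bar y+z)$. From (3) and
$$\bar y^+=(1-p)\bar y+pv,\qquad z^+=(1-p)z+ps^+,$$
we obtain $q^+=q+p(x-q)$. So $q$ is an average of $x$. Define four sums:
$$\begin{aligned}
A_f&=-\tfrac1p[\langle\bar y^+,x^+-x\rangle]=\tfrac ap[\langle\bar y^+,v+s^+\rangle],\\
A_g&=-\tfrac1p[\langle z,x^+-x\rangle]=\tfrac ap[\langle z,v+s^+\rangle],\\
Q_f&=[\langle\bar u,x-q\rangle]=-\tfrac ap[\langle v,\bar y+z\rangle],\\
Q_g&=[\langle s^+,x^+-q^+\rangle]=-\tfrac ap[\langle s^+,\bar y^++z^+\rangle].
\end{aligned}$$
Adding the right-hand expressions gives the exact identities
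$$A_f+A_g+Q_f+Q_g=a[\langle d_I,v\rangle]-a[\langle s^+-z,s^+\rangle]=\mathcal N+p(Q_f+A_g). \tag{14}$$
By (12), and by (6) for $h=\frac12\|\cdot\|^2$, the middle expression is $\lesssim\hat aS$.

We next bound the four sums from below. The function $h_i=f_i^*-\frac12\|\cdot\|^2$ is closed and convex, and
$$x-u_i\in\partial h_i(u_i),\qquad u_i\in\partial h_i^*(x-u_i).$$
Each of $h_i$, $h_i^*$, $g$ and $g^*$ is non-negative and vanishes at zero. Apply (6) with the following choices, averaging over $i$ in the first two rows.

| $h$ | $\omega$ | $\hat\omega$ | $\sigma$ | conclusion |
|---|---|---|---|---|
| $h_i$ | $u_i$ | $y_i$ | $x-u_i$ | $[\langle\bar d,x\rangle]\gtrsim[\langle u,d\rangle]\simeq S/2$ |
| $h_i^*$ | $x-u_i$ | $q-m_i$ | $u_i$ | $Q_f\gtrsim\beta$ |
| $g^*$ | $s^+$ | $z$ | $x^+$ | $[\langle s^+-z,x^+\rangle]\gtrsim0$ |
| $g$ | $x$ | $q$ | $s$ | $[\langle s,x-q\rangle]\gtrsim0$ |

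The last row and (9) give $Q_g\gtrsim0$. The shift rule for $\langle\bar y,x\rangle$ and $\langle z,x\rangle$ gives
$$\begin{aligned}
A_f&=(1-\tfrac\rho p)[\langle\bar d,x\rangle]+\tfrac\rho p[\langle\bar u,x\rangle]+\mathcal B,\\
(1-\rho)A_g&=(1-\tfrac\rho p)[\langle s^+-z,x^+\rangle]+\tfrac\rho p[\langle s^+,x^+\rangle]+\mathcal B.
\end{aligned}$$
Hence $A_f\gtrsim S/2$ and $A_g\gtrsim0$. Inserting the four lower bounds into the two ends of (14) yields
$$\beta\lesssim(\hat a-\tfrac12)S,\qquad\mathcal N\lesssim\hat aS-p\beta. \tag{15}$$

**Step 3: A slower time scale.** Let $q'$ be the average of $x$ with frequency $\gamma$, started at zero, and let $e=x-q'$. Then $e^++as^+=(1-\gamma)e-av$. Squaring and summing gives
$$\mathcal N=\frac{2\gamma-\gamma^2-\rho}a[\|e\|^2]+2(1-\rho)[\langle s,e\rangle]+2(1-\gamma)[\langle\bar u,e\rangle]+\mathcal B.$$
The first term is non-negative. The second and fourth rows of the table, with $q',m'$ in place of $q,m$, give $[\langle\bar u,e\rangle]\gtrsim\beta'$ and $[\langle s,e\rangle]\gtrsim0$. So $2(1-\gamma)\beta'\lesssim\mathcal N$. Together with (15), this shows $|\beta|+|\beta'|\lesssim CS$ and
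$$2\beta'\lesssim\hat aS-p\beta+C\gamma S. \tag{16}$$

**Step 4: Completing a square.** Up to additional errors of size $C\frac\gamma pS$, the three relations in (13) that involve $b'$ read
$$[\|b'\|^2]\simeq\beta',\qquad[\langle b,b'\rangle]\simeq\beta,\qquad[\langle d,b'\rangle]\simeq S/2.$$
Expanding $(1-\frac p2)[\|b+a(b'-d)\|^2]\ge0$ with these and the other two relations gives
$$\tfrac a2S\lesssim\check a\beta+a\hat a\beta'+C\tfrac\gamma pS.$$
Substitute (16). The coefficient of $\beta$ becomes
$$\check a-\tfrac12pa\hat a\ge1-\tfrac14a^2p(2-p)\ge0,$$
so we may substitute the first bound in (15) as well. Direct expansion shows
$$\tfrac a2-\big(\check a-\tfrac12pa\hat a\big)\big(\hat a-\tfrac12\big)-\tfrac12a\hat a^2=\tfrac12(1+\hat a)(1-\hat a\check a)\ge\tfrac\delta2.$$
Thus $\frac\delta2S\lesssim C_0\frac\gamma pS$ for an absolute constant $C_0\ge1$.

Choose $\gamma=\delta p/(4C_0)$. Then $\delta S\lesssim0$, and (15) gives $\delta\mathcal N\lesssim0$. This is (4) with $M=Cn/\delta^2$. Enlarging $C$ ensures that $\rho\le1/M$ implies $\rho\le\gamma/2$. ∎

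### Proof of Lemma 4.3

**Step 1: The step-size condition.** Let $\bar a_i=\bar\lambda L_i/(np_i)$. There is a $\nu\in[\eta,\sqrt{2\eta(1+\eta)}]$ such that
$$\sum_ip_i\bar a_i(\bar a_i-\tau)_+\le c,\qquad\text{where}\quad\tau=1-\tfrac32\eta+\nu,\quad c=\eta-\frac{\nu^2}{2(1+\eta)}. \tag{17}$$
If $\bar\lambda=c_L(\eta)/\mathcal L$, take the largest $\nu$, for which both sides vanish. Otherwise take $\nu=\eta$, for which the left side is $(1-\frac\eta2)^2\eta\le c$.

Since $\tau\le\frac32$ and $c\le1$, Jensen's inequality in (17) gives $\bar\lambda\bar L=\sum_ip_i\bar a_i\le2$. For $\lambda\le\bar\lambda$, cocoercivity then gives
$$\lambda\|\bar u\|^2\le2\langle\bar u,x\rangle. \tag{18}$$

Consider a summable pair with $\lambda\le(1-\delta)\bar\lambda$ and $\rho\le\eta/2$. Put $e=x-w$ and
$$S=\Big[\sum_i\frac{\|d_i\|^2}{n^2p_i}\Big],\qquad H=\Big[\sum_i\frac{\|d_i\|^2}{nL_i}\Big],\qquad\mathcal D=\lambda S+\frac\eta\lambda[\|e\|^2].$$
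In this proof, $X\lesssim Y$ means $X\le Y+C\frac\rho\eta(\mathcal E+\mathcal D)+\mathcal B$, and $\simeq$ means both directions. From (17) and $\|d_i\|\le L_i\|e\|$ we get
$$\bar\lambda S=\Big[\sum_i\bar a_i\frac{\|d_i\|^2}{nL_i}\Big]\le\tau H+\frac c{\bar\lambda}[\|e\|^2]. \tag{19}$$

**Step 2: Two identities.** For $\psi=F$ and $\psi=\|\nabla F\|^2$, the shift rule gives $(\eta-\rho)[\psi(w)]=\eta[\psi(x)]+\mathcal B$. By $F(x)\le\langle\bar u,x\rangle$, (1) and (18), it follows that
$$[\langle\bar u,e\rangle]\gtrsim\tfrac12H,\qquad\lambda[\|\bar y\|^2]\simeq\lambda[\|\bar u\|^2]\le2\mathcal E. \tag{20}$$
The second relation implies $-\lambda[\langle\bar y,\bar d\rangle]\simeq\frac\lambda2[\|\bar d\|^2]$.

The error $\xi=v-\bar u$ is conditionally centered and conditionally independent of $U$. It satisfies $[\|\xi\|^2]=S-[\|\bar d\|^2]$. Define
$$r=(x+\lambda s)-(w-\lambda\bar y)=e+\lambda(\bar y+s).$$
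By (3), $r^+=(1-U)(e-\lambda\bar d)-\lambda\xi$. Apply the shift rule to $\|r\|^2$ and $\langle\bar y,r\rangle$. The factor $1-\rho$ can be absorbed in the error term, so
$$\tfrac1\lambda[\|r\|^2]\simeq\tfrac{1-\eta}\lambda[\|e-\lambda\bar d\|^2]+\lambda S-\lambda[\|\bar d\|^2], \tag{21}$$
$$[\langle\bar y,r\rangle]\simeq(1-\eta)[\langle\bar y,e\rangle]+\tfrac{1-\eta}2\lambda[\|\bar d\|^2]. \tag{22}$$

**Step 3: The proximal terms.** Inequality (6) for $h=g$ gives $[\langle s,e\rangle]\gtrsim0$. We also claim $[\langle s,r\rangle]\gtrsim0$.

Put $\omega=x-\lambda\bar u$ and $\omega'=x+\lambda s$. Then $w-\lambda\bar y$ is a hold of $\omega$, and $s=\nabla g_\lambda(\omega')$. The conditional mean of $(\omega')^+$ is $\omega$, so Jensen's inequality gives
$$[g_\lambda(\omega)]\le[g_\lambda((\omega')^+)]\le[g_\lambda(\omega')].$$
By (18), $g_\lambda(\omega)\le g(x)+\frac\lambda2\|\bar u\|^2\le\langle\bar u+s,x\rangle$. The claim now follows from (5) with $h=g_\lambda$.

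**Step 4: The main inequality.** The definition of $r$ gives
$$\tfrac1\lambda\|r\|^2=\tfrac1\lambda\|e\|^2+\langle\bar y,e\rangle+\langle\bar y,r\rangle+\langle s,e\rangle+\langle s,r\rangle.$$
Insert (21), (22) and Step 3, and write $\bar y=\bar u-\bar d$. The result is
$$\tfrac\eta\lambda[\|e\|^2]+(2-\eta)[\langle\bar u,e\rangle]-\eta[\langle\bar d,e\rangle]+\tfrac{1+\eta}2\lambda[\|\bar d\|^2]\lesssim\lambda S. \tag{23}$$
Young's inequality gives
$$\tfrac{1+\eta}2\lambda\|\bar d\|^2\ge\nu\langle\bar d,e\rangle-\tfrac{\nu^2}{2(1+\eta)\lambda}\|e\|^2,$$
and cocoercivity gives $[\langle\bar d,e\rangle]\ge H$. Using $\nu\ge\eta$ and (20), we obtain from (23)
$$\tfrac c\lambda[\|e\|^2]+\tau H\lesssim\lambda S.$$
Comparison with (19) gives $\bar\lambda S\lesssim\lambda S$, and hence $\delta\lambda S\lesssim0$. Inequalities (20) and (23) also give $\frac\eta{2\lambda}[\|e\|^2]\lesssim\lambda S$. Thus $\delta\mathcal D\lesssim0$.

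**Step 5: The noise.** We have $\lambda(\|\bar y\|^2-\|s\|^2)\le2\langle\bar y,r-e\rangle$. By (20) and (22),
$$2[\langle\bar y,r-e\rangle]\lesssim2\eta[\langle\bar d,e\rangle]+(1-\eta)\lambda[\|\bar d\|^2]\le\tfrac\eta\lambda[\|e\|^2]+\lambda[\|\bar d\|^2].$$
Therefore
$$\mathcal N\simeq\lambda S-\lambda[\|\bar d\|^2]+(1-\rho)\lambda[\|\bar y\|^2-\|s\|^2]\lesssim\mathcal D.$$
Step 4 says that $\mathcal D\le\frac{C\rho}{\delta\eta}(\mathcal E+\mathcal D)+\mathcal B$. When $\rho/(\delta\eta)$ is below a small absolute constant, the term in $\mathcal D$ can be moved to the left. This proves (4) with $M=C/(\delta\eta)$. ∎

### Proof of Lemma 4.4

For SAGA, let $w$ be the point at which $y_j$ was evaluated. Put $e=x-w$. Conditionally on the state,
$$\begin{aligned}
\mathbb E(x^+)^2&=(1-t)^2x^2+\varsigma e^2,\\
\mathbb E(w^+)^2&=(1-\eta)w^2+\eta x^2,\\
\mathbb E(e^+)^2&=(1-\eta)e^2-2(1-\eta)t\,oe+t^2x^2+\varsigma e^2,
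\end{aligned}$$
where $o=x$ for L-SVRG and $o=w$ for SAGA. Since $2oe=x^2-w^2\pm e^2$, the three second moments obey a linear recursion with constant coefficients.

If $\mathbb E|x^k|^2\to0$, all three moments tend to zero, and hence do so geometrically. Let $X$, $W$ and $D$ be their sums over $k\ge0$. Summing the recursions gives
$$t(2-t)X=1+\varsigma D,\qquad W-X=\tfrac1\eta,\qquad\big(\eta\pm(1-\eta)t\big)D=\tfrac{(1-\eta)t}\eta+t^2X+\varsigma D.$$
The first equation forces $t<2$. Eliminating $X$ gives
$$\Big(\eta\pm(1-\eta)t-\frac{2\varsigma}{2-t}\Big)D=\frac{(1-\eta)t}\eta+\frac t{2-t}>0,$$
which implies (8). ∎

## Appendix B: Proofs of Theorems

We first note that $T\ge\frac1{2\lambda\mu}$ for both methods and every sampling. Take $g=0$ and $f_i(x)=\frac{\mu L_i}{2\bar L}x^2$. Then $\mathbb Ex^k=(1-\lambda\mu)^kx^0$, so any valid rate satisfies $1-\rho\ge(1-\lambda\mu)^2\ge1-2\lambda\mu$.

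### Proof of Theorem 4.1

Proposition 4.1 and Lemma 4.2 give safety below $c_S(1/n)/L_{\max}$, together with the upper bound on $T$.

For the converse, apply Lemma 4.4 to one index, with sampling probability $p$ and normalized step-size $a$. Then $t=pa$ and $\varsigma=p(1-p)a^2$, and (8) simplifies to $(1-p)a^2+a<2/(2-p)$. A safe step-size must therefore satisfy $a_i<c_S(p_i)$ for every $i$. For uniform sampling, this says $\lambda L_{\max}<c_S(1/n)$. ∎

### Proof of Theorem 4.2

Part 1 follows from Proposition 4.1 and Lemma 4.3. By Lemma 4.4, a step-size is unsafe if some non-empty $J$ has $t\ge2$ or
$$\sum_{i\in J}p_ia_i^2\ge\chi(t):=\eta+\big(1-\tfrac32\eta\big)t+\tfrac{1+\eta}2t^2. \tag{24}$$

*Part 2.* For $t<2$ we have $\chi(t)\le\eta+t+t^2/2$. It therefore suffices to find $J$ with
$$\sum_{i\in J}p_ia_i^2\ge\eta+t+t^2/2. \tag{25}$$
Write $\lambda=(1+\Delta)\lambda_0$, where $\Delta\ge2\sqrt\eta+2p_{\max}$. Let $J_0=\{i:a_i>1+\Delta\}$ and $t_0=\sum_{J_0}p_ia_i$. Equation (7) gives
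$$\sum_{i\in J_0}p_ia_i^2=(1+\Delta)^2\eta+(1+\Delta)t_0.$$
If $t_0\le2\Delta$, then $J_0$ satisfies (25).

Suppose instead that $t_0>2\Delta$. Every $J\subset J_0$ has $\sum_Jp_ia_i^2\ge(1+\Delta)t$. Since $\eta\le\Delta^2/4$, it satisfies (25) whenever $|t-\Delta|\le\Delta/\sqrt2$. Add the elements of $J_0$ one at a time. Either $t$ lands in this interval, or a single index has $t=p_ia_i>\sqrt2\,\Delta$. In the latter case $\eta\le t^2/8$ and $p_i\le t/(2\sqrt2)$, so
$$\eta+t+\frac{t^2}2\le\Big(\frac18+\frac1{2\sqrt2}+\frac12\Big)\frac{t^2}{p_i}\le p_ia_i^2.$$
Then $J=\{i\}$ satisfies (25).

*Part 3.* With $t_*=\sqrt{2\eta/(1+\eta)}\le1$, we have
$$\frac{\chi(t)}t=c_L(\eta)+\frac{1+\eta}2\,\frac{(t-t_*)^2}t.$$
Order the indices by decreasing $a_i$, and let $J$ be the shortest initial segment with $t\ge t_*$. It exists because $\sum_ip_ia_i=\lambda\bar L\ge1$. Each index contributes at most $\varepsilon\lambda\bar L$ to $t$, so
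$$\chi(t)/t\le c_L(\eta)+\varepsilon\lambda\bar L\le\lambda\bar L.$$
On the other hand, $\frac1t\sum_Jp_ia_i^2$ is the mean of the largest $a_i$ with weights $p_ia_i$. It is at least $\sum_ip_ia_i^2/\sum_ip_ia_i$, which is at least $\lambda\bar L$ by Jensen's inequality. Hence (24) holds. ∎

## Appendix C: Proofs of Corollaries

**Proof of Corollary 5.1.** For SAGA, $c_S(1/n)$ decreases strictly to $1/\varphi$. For L-SVRG, safety follows from $c_L(\eta)>1$. Sharpness follows from part 3 of Theorem 4.2 with equal $L_i$, uniform sampling, $n\to\infty$ and $\eta\to0$. ∎

**Proof of Corollary 5.2.** At the stated step-size, $a_1(a_1-1)=n\eta$ and $a_1\le1+\sqrt{n\eta}$. Hence $a_i\le1$ for $i\ge2$, and (7) holds. Theorem 4.2 gives $\frac12\lambda_0\le\lambda_c\le5\lambda_0$. ∎

**Proof of Corollary 6.1.** Lipschitz sampling has $\mathcal L=\bar L$. Apply parts 1 and 3 of Theorem 4.2. ∎

**Proof of Corollary 6.2.** Since $\mu\le L_{\min}/n$, the problems in Lemma 4.4 belong to the class, and $\kappa\ge n$.

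For L-SVRG, a finite $T$ requires $(1-\varepsilon)\lambda\bar L<c_L(\eta)$. Moreover,
$$c_L(\eta)\le1+\sqrt{2\eta}\le1+n\eta+\tfrac1{2n}\le(1+n\eta)(1+\varepsilon).$$
Together with $T\ge\frac1{2\lambda\mu}$, this gives the lower bound on $\mathcal C_L$.

For SAGA, some index has $p_i\le L_i/(n\bar L)\le\varepsilon$. A finite $T$ then requires $\lambda\bar L\le a_i<c_S(p_i)\le c_S(\varepsilon)$, which gives the lower bound on $\mathcal C_S$.

For the upper bounds, put $\delta=\frac12(n/\kappa)^{1/3}$. Apply Theorem 4.2 with Lipschitz sampling, $\eta=\delta/n$ and $\lambda=(1-\delta)/\bar L$. Apply Theorem 4.1 with $\lambda=(1-\delta)\lambda_c$. ∎

**Proof of Corollary 6.3.** The average of the $n'$ new functions is $F$. Each is smooth with constant $\frac{n'L_i}{nk_i}\le(1+1/R)\bar L$. Apply Theorem 4.1 and $c_S(1/n')>1/\varphi$. ∎

## References

[1] A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

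[2] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[3] T. Hofmann, A. Lucchi, S. Lacoste-Julien and B. McWilliams. Variance reduced stochastic gradient descent with neighbors. *NeurIPS*, 2015.

[4] D. Kovalev, S. Horváth and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.

[5] R. M. Gower, P. Richtárik and F. Bach. Stochastic quasi-gradient methods: Variance reduction via Jacobian sketching. *Mathematical Programming*, 2021.

[6] X. Qian, Z. Qu and P. Richtárik. SAGA with arbitrary sampling. *ICML*, 2019.

[7] M. Morin and P. Giselsson. Sampling and update frequencies in proximal variance-reduced stochastic gradient methods. arXiv:2002.05545, 2020.

[8] M. Morin and P. Giselsson. Cocoercivity, smoothness and bias in variance-reduced stochastic gradient methods. *Numerical Algorithms*, 2022.

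[9] B. Hu, P. Seiler and A. Rantzer. A unified analysis of stochastic optimization methods using jump system theory and quadratic constraints. *COLT*, 2017.

[10] A. Taylor and F. Bach. Stochastic first-order methods: Non-asymptotic and computer-aided analyses via potential functions. *COLT*, 2019.

[11] B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

[12] L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

[13] R. Hannah, Y. Liu, D. O'Connor and W. Yin. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*, 2018.

[14] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *Journal of Machine Learning Research*, 2018.

[15] Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. *ICML*, 2018.

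[16] A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.

[17] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 1968.

[18] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 2016.

[19] A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 1997.

[20] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Second edition, Springer, 2017.
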